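# Time-Varying Coverage with Large Fleets: A Dynamic Zador Theorem for Maneuverable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying coverage control seeks $M$ collision-free, dynamically feasible trajectories that minimize the locational cost of a moving density. Existing planners for nonlinear constrained agents certify only local optimality. We determine the global optimum to leading order as $M\to\infty$, in continuous time and in every dimension $d\ge2$. It equals $G_dJM^{-2/d}$, where $G_d$ is Zador's constant from static quantization and $J$ is the value of a convex problem over distributions of single-agent trajectories. The result applies to identical agents whose position can be steered freely near strictly feasible trajectories, including integrator chains and the kinematic bicycle. It assumes free initial states, demand that is reachable with slack, and agent radii that shrink sufficiently fast. The formula holds for all but countably many values of the constraint-tightening margin, with no exceptions for linear dynamics and convex constraints. The main step separates crossing streams of agents into lanes by arbitrarily gentle maneuvers. For speed-limited agents, we also show that forcing each agent to share the period of the demand raises the limiting cost by a factor of at most $2^{2/d}$, and that this factor is sharp.

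## I. Introduction

*Coverage control* places a fleet so that every point of demand has an agent nearby. For static demand, the best performance of a large fleet is given by Zador's theorem [6], [7]. In the plane, the optimal constant is that of the hexagonal lattice.

When demand moves and the vehicles have limited acceleration or steering, the fleet may be unable to follow the ideal spatial distribution. It may also be unable to maintain a good local arrangement, since following the demand can require groups of agents to pass through each other. With spacing $h$, two such groups exchange neighbors in time of order $h$. In that time, bounded acceleration allows a correction of only $O(h^2)$. This suggests that crossing groups must lose their local order. Complete disorder would almost double the planar cost, from the hexagonal constant $0.160\ldots$ to the Poisson constant $1/\pi$.

We prove that the loss of local order is asymptotically avoidable. Under the conditions stated in the abstract, the optimal cost $H_M^\star$ for a planar density $\phi$ satisfies

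$$
\lim_{M\to\infty}MH_M^\star=\frac{5}{18\sqrt3}\,\sup_\lambda\Big(\iint\sqrt{\phi\lambda}\Big)^2 .
$$

The supremum is over prices $\lambda(q,t)\ge0$ for which no feasible trajectory of a single agent collects more than one unit.

#### Related Work

Lloyd-type coverage controllers [2] have been extended to moving densities in [3] and, more recently, in [4]. Our starting point is the work of Eberhard, Köhler, Hüsser, Zeilinger, and Carron [1], who treat nonlinear dynamics, constraints, and collision avoidance together. For periodic densities, their controller converges to trajectories that are optimal for their own Voronoi partitions. For nonperiodic densities, it guarantees feasibility and safety. Neither result compares the cost with the global optimum. For a discrete version of the problem, [5] gives hardness results and an approximation that uses logarithmically more agents.

The closest asymptotic result is due to Koyuncu, Shabanighazikelayeh, and Seferoglu [9]. They find the large-fleet cost when movement is forbidden or unlimited, and they treat intermediate movement budgets numerically. Both extreme cases reduce to static quantization. Continuum models of coverage appear in [10], [11]. To our knowledge, the limit of the finite-fleet optimum under constrained dynamics has not been identified before.

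Several ingredients have precedents. Our lower bound is the static bound of [8], applied at each time. Measures on paths are Brenier's generalized flows [12], which Shnirelman approximated by classical incompressible flows in dimension at least three [13]. Nested layers are standard in convex integration [14], and lanes are a familiar feature of crowd models [15]. The matching argument in Appendix C is that of [16]. Our dual formula resembles the duality for moduli of curve families [17].

#### Contributions

Theorem 1 identifies the global large-fleet optimum of the continuous-time version of [1, Problem (4)], and of its nonperiodic counterpart, under Assumptions 1–3 and outside a countable set of margins. Its main new ingredient is Proposition 4. Already in the plane, any finite number of smooth streams can be almost completely separated while nearly preserving their total density. The required change of each trajectory is small in any prescribed number of time derivatives. Theorem 2 gives the exact worst-case cost of the periodicity constraint for large fleets of speed-limited agents.

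#### Outline

Section II states the problem. Section III develops the convex limit and the lower bound, and Section IV constructs fleets that attain it. Section V studies periodicity. Sections VI and VII discuss the scope and conclude. The longer proofs are in the appendix.

#### Notation

Throughout, $d\ge2$, $s=2/d$, and $h=M^{-1/d}$. We write $\mathbb B_r$ for the closed ball of radius $r$ about the origin, $\ominus$ for the Pontryagin difference, and $|Q|$ for volume. The time domain $\mathbb T$ is $\mathbb R/T\mathbb Z$ in the *periodic case* and $[0,T]$ in the *nonperiodic case*. The symbol $\iint$ denotes integration over $\mathbb R^d\times\mathbb T$. Smooth means $C^\infty$, and $\|e\|_k=\max_{0\le j\le k}\sup_t\|e^{(j)}(t)\|$. We use $0^{-s}=\infty$ and $0\cdot\infty=0$.

## II. Problem Formulation

### A. Dynamics and Constraints

Each agent obeys

$$
\dot x=f(x,u),\qquad p=Cx\in\mathbb R^d, \tag{1}
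$$

where $f$ is continuous. The state and input constraint sets $\mathbb X,\mathbb U$ are compact, and angles are taken modulo $2\pi$.

As in [1], plans use tightened constraints. For a margin $\epsilon\ge0$, let $\Gamma_\epsilon$ be the set of position paths of solutions on $\mathbb T$ with

$$
x(t)\in\mathbb X\ominus\mathbb B_\epsilon,\qquad u(t)\in\mathbb U\ominus\mathbb B_\epsilon .
$$

Initial states are free. In the periodic case, each agent returns to its own initial state. These paths are uniformly bounded and uniformly Lipschitz, so the uniform closure $\overline\Gamma_\epsilon$ is compact.

Fix an integer $k\ge1$. Let $\Gamma_\epsilon^\circ$ consist of the smooth paths $\gamma$ such that every smooth path sufficiently close to $\gamma$ in $\|\cdot\|_k$ belongs to $\Gamma_\epsilon$.

**Assumption 1 (Maneuverability).** There is $\bar\epsilon>0$ with the following property. For all $0\le\epsilon<\epsilon'\le\bar\epsilon$, there is $r>0$ such that every path in $\Gamma_{\epsilon'}$ is a uniform limit of smooth paths $\gamma$ satisfying

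$$
\gamma+y\in\Gamma_\epsilon^\circ\qquad\text{for all }y\in\mathbb B_r. \tag{2}
$$

Thus slack in the constraints permits small, smooth corrections of the position.

**Proposition 1.** *Assumption 1 holds, in both the periodic and the nonperiodic case, for:*

*a) systems $p^{(k)}=a(x)+B(x)u$ with $x=(p,\dots,p^{(k-1)})$, where $a,B$ are continuous, $B(x)$ is invertible, and $\mathbb U$ is convex;*

*b) the kinematic bicycle of [1], with $k=2$, free heading, and box constraints on the other variables, provided that the speed is bounded below by a positive constant and the steering bounds lie in $(-\pi/2,\pi/2)$.*

The proof is given in Appendix A.

### B. Coverage Control

A *fleet* $P$ is a finite family of paths. Voronoi partitions are optimal at each time, so the cumulative locational cost is

$$
H(P)=\iint\min_{p\in P}\|q-p(t)\|^2\,\phi(q,t)\,dq\,dt .
$$

For agents of radius $R_M\ge0$, the global optimum is

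$$
H_M^\star(\epsilon)=\inf\big\{H(p_1,\dots,p_M):\ p_i\in\Gamma_\epsilon,\ \ \|p_i(t)-p_j(t)\|\ge2R_M\ \ \forall t,\ i\ne j\big\}. \tag{3}
$$

We write $D_P(q,t)=M^s\min_{p\in P}\|q-p(t)\|^2$, so that $M^sH(P)=\iint\phi D_P$.

**Assumption 2 (Reachable demand).** The density $\phi$ is a finite, nonnegative, integrable Borel function that vanishes outside a nonempty compact set $K$. For each $(q,t)\in K$, some $\gamma\in\Gamma_{\bar\epsilon}$ satisfies $\gamma(t)=q$.

**Assumption 3 (Small agents).** $R_M^{d-1}=o(h^{d-1/k})$.

The density need not be continuous or slowly varying. For $k=1$, Assumption 3 says that the total volume of the agents tends to zero. For $d=k=2$, it reads $R_M=o(M^{-3/4})$.

We use Zador's theorem for the cube [6], [7], which states that the limit

$$
G_d=\lim_{n\to\infty}n^{s}\min_{\#S\le n}\int_{[0,1]^d}\operatorname{dist}(q,S)^2\,dq \tag{4}
$$

exists in $(0,\infty)$. In the plane, $G_2=5/(18\sqrt3)$.

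## III. Optimal Mean-Field Coverage

Let $\nu$ be a probability measure on $\overline\Gamma_\epsilon$, and let $\nu_t$ be the law of $\gamma(t)$ under $\nu$. Define the Borel function

$$
\rho_\nu(q,t)=\liminf_{n\to\infty}\frac{\nu_t(q+\mathbb B_{1/n})}{|\mathbb B_{1/n}|}.
$$

By differentiation of measures [18, Ch. 7], this is the density of the absolutely continuous part of $\nu_t$. The singular part is carried by the null set where $\rho_\nu=\infty$.

**Definition 1.** The *mean-field coverage problem* is

$$
J(\epsilon)=\inf_\nu F(\nu),\qquad F(\nu)=\iint\phi\,\rho_\nu^{-s}, \tag{5}
$$

where $\nu$ ranges over probability measures on $\overline\Gamma_\epsilon$.

Since $\rho_\nu$ is affine in $\nu$ almost everywhere, this problem is convex for any dynamics. The function $J$ is nondecreasing.

**Lemma 1.** *Let Assumptions 1 and 2 hold and $\epsilon<\bar\epsilon$. There are $r>0$ and finitely many smooth paths $\gamma_l$ satisfying (2) whose tubes $\{(q,t):\|q-\gamma_l(t)\|<r\}$ cover $K$. In particular, some $\nu^0$ on $\overline\Gamma_\epsilon$ has density bounded away from zero on $K$, and $J(\epsilon)<\infty$.*

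*Proof.* Apply Assumption 1 with $\epsilon'=\bar\epsilon$. By Assumption 2, the resulting open tubes cover $K$. Choose a finite subcover, and let $\nu^0$ be the law of $\gamma_l+y$ for uniform $l$ and uniform $y\in\mathbb B_r$. ∎

For a bounded continuous price $\lambda\ge0$, put

$$
W(\lambda)=\iint\phi^{\frac d{d+2}}\lambda^{\frac2{d+2}},\qquad
V(\lambda)=\sup_{\gamma\in\Gamma_\epsilon}\int_{\mathbb T}\lambda(\gamma(t),t)\,dt .
$$

Evaluating $V$ is an optimal control problem for one agent.

**Proposition 2.** *Let Assumptions 1 and 2 hold and $\epsilon<\bar\epsilon$. Problem (5) has a minimizer, and all minimizers have the same density almost everywhere on $\{\phi>0\}$. Moreover,*

$$
J(\epsilon)=\sup\{W(\lambda)^{1+s}:V(\lambda)\le1\}. \tag{6}
$$

*Proof.* For numbers $a,\rho\ge0$,

$$
a\rho^{-s}=\sup_{\lambda\ge0}\big[(1+s)a^{\frac1{1+s}}\lambda^{\frac s{1+s}}-s\lambda\rho\big], \tag{7}
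$$

and the bracket is nondecreasing up to $\lambda=a\rho^{-1-s}$. We claim that

$$
F(\nu)=\sup_\lambda\Big[(1+s)W(\lambda)-s\int_{\mathbb T}\int\lambda\,d\nu_t\,dt\Big]. \tag{8}
$$

Identity (7) gives "$\ge$". For the converse, take $\lambda_n=\min\{\phi\rho_\nu^{-1-s},n\}$. It vanishes on the set carrying the singular parts, so the bracket in (8) tends to $F(\nu)$ by monotone convergence. Each $\lambda_n$ is a limit of continuous functions with values in $[0,n]$, almost everywhere for $(dq+d\nu_t)\,dt$. Dominated convergence proves (8).

Hence $F$ is weakly lower semicontinuous on a compact set and attains its minimum. Strict convexity of $\rho^{-s}$ gives uniqueness of the density.

The bracket in (8) is continuous and affine in $\nu$, which ranges over a compact convex set. It is continuous and concave in $\lambda$. Sion's minimax theorem [19] therefore gives

$$
J(\epsilon)=\sup_\lambda\,[(1+s)W(\lambda)-sV(\lambda)].
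$$

By (7), optimizing over multiples of a fixed $\lambda$ gives $W(\lambda)^{1+s}V(\lambda)^{-s}$. This proves (6). ∎

**Proposition 3.** *Let $\phi$ be as in Assumption 2, and let $P_M$ consist of $M$ paths in $\Gamma_\epsilon$. If the empirical measures of $P_M$ converge weakly to $\nu$, then*

$$
\liminf_{M\to\infty}M^sH(P_M)\ge G_dF(\nu).
$$

*Proof.* Fix $\delta>0$ and a time $t$ at which $\phi(\cdot,t)$ is integrable. Add the grid $(\delta M)^{-1/d}\mathbb Z^d$ to the agent positions. This decreases $D_{P_M}(\cdot,t)$ and makes it uniformly bounded. Let $D$ be any weak-$*$ limit point in $L^\infty$ of the resulting functions.

For a closed cube $Q$, all nearest neighbors of points of $Q$ lie within $O(h)$ of $Q$. There are at most $M(\nu_t(Q)+\delta|Q|+o(1))$ of them. Scaling (4) gives

$$
\frac1{|Q|}\int_QD\ge G_d\Big(\frac{\nu_t(Q)}{|Q|}+\delta\Big)^{-s}.
$$

Shrinking $Q$ yields $D\ge G_d(\rho_\nu+\delta)^{-s}$ almost everywhere. Therefore

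$$
\liminf_M\int\phi D_{P_M}\,dq\ge G_d\int\phi\,(\rho_\nu+\delta)^{-s}\,dq .
$$

Let $\delta\downarrow0$ and apply Fatou's lemma in $t$. ∎

## IV. Asymptotically Optimal Fleets

### A. Planning Architecture

We approximate a solution of (5) by finitely many smooth streams and separate them into lanes. We then fill each stream with a nearly optimal point pattern. A small reserve fleet bounds the cost where these steps are imperfect, and a final perturbation removes collisions.

**Definition 2.** A *stream* is a pair $(X,m)$. The map $X:\mathbb T\times\mathbb R^d\to\mathbb R^d$ is smooth, each $X_t=X(t,\cdot)$ is an orientation-preserving diffeomorphism, and $m\ge0$ is continuous with compact support. Its mass is $\int m$. Its density $\rho$ and velocity field $v$ are given by

$$
\rho(X_t(y),t)=\frac{m(y)}{\det D_yX(t,y)},\qquad v(X_t(y),t)=\partial_tX(t,y).
$$

It is *admissible* if $X(\cdot,y)\in\Gamma_\epsilon^\circ$ for every $y\in\operatorname{supp}m$. An *$\eta$-perturbation* is a stream $(X',m)$ with $\|X'(\cdot,y)-X(\cdot,y)\|_k\le\eta$ for all such $y$.

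The paths of an admissible stream form a compact subset of $\Gamma_\epsilon^\circ$, which is open among smooth paths. Hence all sufficiently small perturbations are admissible.

**Definition 3.** A sequence of fleets $(P_M)$ of smooth paths is *regular* if there are $\sigma,C_0>0$ such that, for all large $M$:

1. every smooth path within $\|\cdot\|_k$-distance $\sigma$ of a member of $P_M$ belongs to $\Gamma_\epsilon$;
2. at every time, each ball of radius $h$ contains at most $C_0$ agents.

A finite union of regular sequences is regular.

### B. Lane Formation

Filling each stream separately guarantees a local cost of $G_d(\max_i\rho_i)^{-s}$, whereas the lower bound involves $\sum_i\rho_i$. The next result closes this gap.

**Proposition 4.** *Let $d\ge2$, $k\ge1$, and $\eta>0$. Any finite family of streams with densities $\rho_i$ has $\eta$-perturbations whose densities $\rho_i'$ satisfy*

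$$
\iint\Big|\max_i\rho_i'-\sum_i\rho_i\Big|\le\eta .
$$

The proof is given in Appendix B. Lanes for two streams require a function that is constant along both, and such a function generally does not exist. We first modify one stream to create such functions locally. We then form lanes on a much finer scale and repeat for each pair of streams.

### C. Quantization of a Stream

**Proposition 5.** *Let $(X,m)$ be an admissible stream with density $\rho$, let $\psi\ge0$ be integrable, and let $L,\eta>0$. There is a regular sequence $(P_M)$ with $\#P_M\le M\int m+o(M)$ and*

$$
\limsup_{M\to\infty}\iint\psi\min\{D_{P_M},L\}\le\iint\psi\min\{G_d\rho^{-s},L\}+\eta .
$$

The proof is given in Appendix C. The stream gradually distorts any fixed pattern, so the agents rebuild the pattern at short intervals.

### D. Collision Avoidance

**Proposition 6.** *Let Assumption 3 hold and let $(P_M)$ be regular. For every sufficiently small $a>0$ and all large $M$, each path can be moved by at most $ah$ so that the new paths belong to $\Gamma_\epsilon$ and remain at least $2R_M$ apart.*

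*Proof.* We may assume $R=R_M>0$. Assumption 3 implies $R=o(h)$.

Divide $\mathbb T$ into $\lceil Th^{-1/k}\rceil$ intervals of equal length $\Delta$. Process the agents one at a time, keeping all previously modified paths fixed. For the current agent, draw independent uniform vectors $\xi_l\in\mathbb B_{ah}$ at the division points. On the $l$-th interval, add the displacement

$$
e(t)=(1-\omega(t))\xi_l+\omega(t)\xi_{l+1}.
$$

Here $\omega$ is a rescaled smooth step from $0$ to $1$ that is constant near both ends. Then $\|e(t)\|\le ah$ and $\|e\|_k\le C_1a$, with $C_1$ independent of $M$. For $a\le\min\{1/4,\sigma/C_1\}$, the new path lies in $\Gamma_\epsilon$.

Call an interval *bad* if the agent comes closer than $2R$ to a previously processed agent during it. Speeds in $\Gamma_\epsilon$ are bounded. A bad interval therefore has a distance below $3R$ at one of $O(1+\Delta/R)$ fixed sample times.

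At each sample time, at most $C_0$ agents can cause this, because $2ah+3R\le h$ for large $M$. For each of them, the probability is at most $(6R/(ah))^d$, since one of the two coefficients in $e(t)$ is at least $1/2$. Thus an interval is bad with probability

$$
O\big((R/h)^d+R^{d-1}h^{1/k-d}\big)=o(1),
$$

uniformly over agents and intervals.

Each bad event is mutually independent of all the others except its two neighbors. The Lovász local lemma [20] states that such events can all be avoided if each has probability at most $1/(3\mathrm e)$. Choose a displacement with no bad interval and proceed to the next agent. ∎

### E. Theoretical Analysis

Write $J(\epsilon+)=\lim_{\epsilon'\downarrow\epsilon}J(\epsilon')$.

**Theorem 1.** *Let $d\ge2$, let Assumptions 1–3 hold, and let $0\le\epsilon<\bar\epsilon$. The following statements hold in both the periodic and the nonperiodic case.*

*I) (Bounds) Problem (3) is feasible for all large $M$, and*

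$$
G_dJ(\epsilon)\le\liminf_{M\to\infty}M^{2/d}H_M^\star(\epsilon)\le\limsup_{M\to\infty}M^{2/d}H_M^\star(\epsilon)\le G_dJ(\epsilon+).
$$

*II) (Exact limit) We have $J(\epsilon+)=J(\epsilon)$ for all but countably many $\epsilon$. There are no exceptions if $f$ is linear and $\mathbb X,\mathbb U$ are convex. Whenever this equality holds,*

$$
\lim_{M\to\infty}M^{2/d}H_M^\star(\epsilon)
=G_d\min_\nu\iint\phi\,\rho_\nu^{-2/d}
=G_d\sup_{V(\lambda)\le1}\Big(\iint\phi^{\frac d{d+2}}\lambda^{\frac2{d+2}}\Big)^{\frac{d+2}d}. \tag{9}
$$

*III) (Optimal fleets) If a sequence of feasible fleets attains the limit in (9), every weak limit point of its empirical measures minimizes (5).*

*Proof.*

*I)* The lower bound follows from Proposition 3 and compactness of $\overline\Gamma_\epsilon$. For the upper bound, fix $\epsilon'\in(\epsilon,\bar\epsilon)$, a minimizer $\nu$ for $J(\epsilon')$, and $\delta,\eta\in(0,1)$.

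*Reserve.* For every $n$, the ball $\mathbb B_r$ contains $n$ points whose separation and covering radius are both of order $n^{-1/d}$. Such points are obtained by repeatedly adding a farthest point. Using them as offsets in the tubes of Lemma 1, any number of agents between $\delta M/2$ and $M$ can be arranged into a regular sequence $(P_M^0)$ with

$$
D_{P_M^0}\le L\quad\text{on }K. \tag{10}
$$

The constant $L$ depends only on $\delta$ and the tubes. Define

$$
F_L(\rho)=\iint\phi\min\{G_d\rho^{-s},L\}.
$$

By dominated convergence, $F_L$ is continuous under almost everywhere convergence and under $L^1$ convergence.

*Streams.* Take $r$ from Assumption 1 for $(\epsilon,\epsilon')$. Let $m_\vartheta$ be a standard mollifier supported in $\mathbb B_\vartheta$, with $\vartheta\le r$. As $\vartheta\downarrow0$,

$$
\int m_\vartheta(q-\gamma(t))\,d\nu(\gamma)\longrightarrow\rho_\nu(q,t)\quad\text{almost everywhere}.
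$$

By Assumption 1, $\nu$ is a weak limit of finite mixtures $\sum_iw_i\delta_{\gamma_i}$ of smooth paths satisfying (2). For fixed $\vartheta$, the corresponding mollified densities converge pointwise. We can therefore choose finitely many admissible streams

$$
X_i(t,y)=\gamma_i(t)+y,\qquad m_i=(1-\delta)w_im_\vartheta,
$$

of total mass $1-\delta$ such that

$$
F_L\Big(\sum_i\rho_i\Big)\le(1-\delta)^{-s}G_dJ(\epsilon')+\eta .
$$

*Lanes.* Proposition 4 gives admissible perturbations with

$$
F_L\big(\max_i\rho_i'\big)\le(1-\delta)^{-s}G_dJ(\epsilon')+2\eta .
$$

*Agents.* Partition space-time into Borel sets $E_i$ on which $\rho_i'$ attains the maximum. Apply Proposition 5 to stream $i$ with $\psi=\phi\mathbf 1_{E_i}$, choosing errors that sum to $\eta$. The resulting fleets $P_M^i$ use at most $(1-\delta)M+o(M)$ agents. Put all remaining agents in the reserve.

The union $P_M$ is regular and has exactly $M$ agents. By (10), $D_{P_M}\le\min\{D_{P_M^i},L\}$ on $K$ for every $i$. Hence

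$$
\limsup_M M^sH(P_M)\le(1-\delta)^{-s}G_dJ(\epsilon')+3\eta .
$$

*Collisions.* Proposition 6 makes the fleet feasible for (3). It increases $D_{P_M}$ on $K$ by at most $2a\sqrt L+a^2$. Let $a,\eta\downarrow0$, then $\delta\downarrow0$, and finally $\epsilon'\downarrow\epsilon$.

*II)* The function $J$ is finite and nondecreasing on $[0,\bar\epsilon)$, so it has at most countably many jumps. When $J(\epsilon+)=J(\epsilon)$, Part I and Proposition 2 give (9).

In the linear convex case, fix $\gamma_0\in\Gamma_{\bar\epsilon}$ and a minimizer $\nu$ for $J(\epsilon)$. For $\beta\in(0,1)$, the map $\gamma\mapsto(1-\beta)\gamma+\beta\gamma_0$ sends $\overline\Gamma_\epsilon$ into $\overline\Gamma_{\epsilon+\beta(\bar\epsilon-\epsilon)}$. Let $\nu^\beta$ be the image of $\nu$. Its density is a translated dilation of $\rho_\nu$ and converges to $\rho_\nu$ in $L^1$ as $\beta\downarrow0$.

Take $\nu^0$ from Lemma 1 for some margin in $(\epsilon,\bar\epsilon)$. Its density is bounded away from zero on $K$, so dominated convergence gives

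$$
J(\epsilon+)\le\lim_{\beta\downarrow0}F\big((1-\delta)\nu^\beta+\delta\nu^0\big)\le(1-\delta)^{-s}J(\epsilon).
$$

Let $\delta\downarrow0$.

*III)* Proposition 3 gives $F(\nu)\le J(\epsilon)$ for every limit point $\nu$. ∎

## V. Periodic and Nonperiodic Coverage

For $T$-periodic demand, both [1] and [9] require every agent to return after time $T$. Theorem 1 lets us determine what this requirement costs.

Consider speed-limited agents $\dot p=u$, where $\mathbb U$ is a ball about the origin and $\mathbb X$ is convex. Fix $\epsilon<\bar\epsilon$. Let $c_n$ be the limit (9) for $nT$-periodic trajectories, divided by $n$. Let $c_{\rm free}$ be the limit for the nonperiodic problem on $[0,T]$. These limits exist by Proposition 1 and Theorem 1, and $c_{\rm free}\le c_n\le c_1$.

**Theorem 2.** *Consider these agents under Assumptions 2 and 3, with $k=1$ and $d\ge2$.*

*I) Every $T$-periodic density satisfies $c_1\le2^{2/d}c_{\rm free}$.*

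*II) For every $\eta>0$, there are an instance and an integer $n$ with $c_n>0$ and $c_1\ge(2^{2/d}-\eta)c_n$.*

*Proof.*

*I)* If $\gamma$ is feasible on $[0,T]$, then $\gamma(\min\{t,T-t\})$ and $\gamma(\max\{t,T-t\})$ are feasible periodic paths. At each time, one of them agrees with $\gamma$. Replace each path by one of these two with equal probability. This turns a nonperiodic minimizer $\nu$ into a periodic measure with density at least $\rho_\nu/2$. Its cost is at most $2^sF(\nu)$.

*II)* Take $T=1$, $\epsilon=0$, $\mathbb U=\mathbb B_1$, and a sufficiently large ball $\mathbb X$. Let $n$ equally spaced points move at unit speed along a circle of circumference $n$ and radius $\varrho=n/(2\pi)$. Let $\phi$ be the indicator of the union of the disjoint balls of small radius $b$ about these points. It has period one. Write $A=n|\mathbb B_b|$.

Paths that follow the balls have period $n$ and realize the density $1/A$ on them. This is optimal by Jensen's inequality, so $c_n=G_dA^{1+s}$.

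Now consider a feasible path of period one that meets a ball. It stays within distance one of the circle. Let $\xi(t)$ be $\varrho$ times its polar angle in the plane of the circle, chosen continuously. For large $n$,

$$
|\dot\xi|\le\frac{\varrho}{\varrho-1}=:1+\kappa,\qquad\xi(1)=\xi(0).
$$

With a suitable angular origin, being inside a ball implies $\operatorname{dist}(\xi(t)-t,\mathbb Z)\le2b$. The function $\xi(t)-t$ has net change $-1$ over a period, and its speed is at most $2+\kappa$. The time spent inside the balls is therefore at most

$$
\vartheta=1-\frac{1-4b}{2+\kappa}.
$$

Thus $\iint\phi\rho_\nu\le\vartheta$ for every measure $\nu$ on paths of period one. Jensen's inequality gives $c_1\ge G_dA^{1+s}\vartheta^{-s}$. Finally, $\vartheta\to1/2$ as $b\to0$ and $n\to\infty$. ∎

## VI. Discussion

### A. The Cost of the Dynamics

In (9), the dynamics affect the optimum only through the set of densities that the fleet can realize. Hölder's inequality gives

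$$
J(\epsilon)\ge\int_{\mathbb T}\Big(\int\phi^{d/(d+2)}\,dq\Big)^{(d+2)/d}dt .
$$

The right side corresponds to unlimited movement [9], so the difference measures the leading-order cost of the constraints. Any $\nu$ gives an upper bound on $J$, and any $\lambda$ gives the lower bound $W(\lambda)^{1+s}V(\lambda)^{-s}$. These bounds can be made arbitrarily close. They provide an asymptotic global benchmark for local planners.

### B. Limitations

The theorem gives no convergence rate. The construction uses many nested scales and may require a very large fleet. It is centralized and assumes that the density is known. We treat identical agents in continuous time, whereas [1] permits heterogeneous sampled models.

Assumption 1 excludes vehicles with exactly constant speed. Assumption 2 requires the operating region to extend beyond the demand. For $k\ge2$, we do not know whether Assumption 3 can be weakened to $R_M=o(M^{-1/d})$. At an exceptional margin, only the bounds in Theorem 1.I are proved.

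## VII. Conclusion

For small maneuverable agents and reachable demand, the optimal time-varying coverage cost has a convex large-fleet limit with the static Zador constant, outside a countable set of margins. Crossing streams cause no additional leading-order loss, because they can be separated into lanes. For speed-limited agents in the plane, requiring the period of the demand can raise the limiting cost by a factor arbitrarily close to two, and never by more.

## References

[1] P. B. Eberhard, J. Köhler, O. Hüsser, M. N. Zeilinger, and A. Carron, "Time-varying coverage control: A distributed tracker-planner MPC framework," arXiv:2507.01567, 2025.

[2] J. Cortés, S. Martínez, T. Karatas, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robot. Autom.*, 2004.

[3] S. G. Lee, Y. Diaz-Mercado, and M. Egerstedt, "Multirobot control using time-varying density functions," *IEEE Trans. Robot.*, 2015.

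[4] J. Keene, C. Manzie, A. Chapman, and P. M. Dower, "Time-varying coverage via diffeomorphic coverage control," arXiv:2611.20489, 2026.

[5] T. K. Dey, A. Rossi, and A. Sidiropoulos, "Temporal clustering," arXiv:1704.05964, 2017.

[6] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inf. Theory*, 1982.

[7] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[8] G. Bouchitté, C. Jimenez, and M. Rajesh, "Asymptotique d'un problème de positionnement optimal," *C. R. Math.*, 2002.

[9] E. Koyuncu, M. Shabanighazikelayeh, and H. Seferoglu, "Deployment and trajectory optimization of UAVs: A quantization theory approach," arXiv:1708.08832, 2017.

[10] V. Krishnan and S. Martínez, "A multiscale analysis of multi-agent coverage control algorithms," *Automatica*, 2022.

[11] M. Emerick, S. Patterson, and B. Bamieh, "Optimal assignment and motion control in two-class continuum swarms," arXiv:2407.18159, 2024.

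[12] Y. Brenier, "The least action principle and the related concept of generalized flows for incompressible perfect fluids," *J. Amer. Math. Soc.*, 1989.

[13] A. I. Shnirelman, "Generalized fluid flows, their approximation and applications," *Geom. Funct. Anal.*, 1994.

[14] S. Müller and V. Šverák, "Convex integration for Lipschitz mappings and counterexamples to regularity," *Ann. of Math.*, 2003.

[15] M. Burger, S. Hittmeir, H. Ranetbauer, and M.-T. Wolfram, "Lane formation by side-stepping," arXiv:1507.08491, 2015.

[16] M. Turpin, N. Michael, and V. Kumar, "CAPT: Concurrent assignment and planning of trajectories for multiple robots," *Int. J. Robot. Res.*, 2014.

[17] L. Ambrosio, S. Di Marino, and G. Savaré, "On the duality between $p$-modulus and probability measures," *J. Eur. Math. Soc.*, 2015.

[18] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[19] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

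[20] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

## Appendix

### A. Proof of Proposition 1

Fix a solution with margin $\epsilon'>\epsilon$. Before mollifying, extend functions periodically or by reflection, as appropriate.

*a)* In the periodic case, mollify $p$. In the nonperiodic case, mollify $p^{(k)}$ and integrate from the original initial state. The resulting smooth paths $p_n$ have states $x_n\to x$ uniformly. Their inputs

$$
u_n=B(x_n)^{-1}\big(p_n^{(k)}-a(x_n)\big)
$$

differ from the mollified input by $o(1)$ uniformly. The mollified input lies in the convex set $\mathbb U\ominus\mathbb B_{\epsilon'}$. Thus $p_n$ eventually has margin $(\epsilon+\epsilon')/2$.

On bounded sets, state and input are uniformly continuous functions of $(p,\dots,p^{(k)})$. Hence there is $r>0$, independent of the path, such that every change of size at most $2r$ in $\|\cdot\|_k$ preserves margin $\epsilon$. This gives (2).

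*b)* Put $e(\theta)=(\cos\theta,\sin\theta)$. The bicycle equations are

$$
\dot p=v\,e(\theta),\qquad\dot v=a,\qquad\dot\psi=\frac v{l_{\rm r}}\sin(\theta-\psi). \tag{11}
$$

The slip angle $\beta=\theta-\psi$ is a continuous, strictly increasing function of the steering angle. It satisfies $|\beta|\le\beta_{\max}<\pi/2$.

Mollify $v$ and a real lift of $\theta$ to obtain $v_n,\theta_n$. Then $v_n\to v$ uniformly, $\theta_n\to\theta$ in $L^1$, and $\dot v_n$ obeys the tightened acceleration bounds. Since $\psi$ is Lipschitz, $\theta_n-\psi$ is uniformly within $o(1)$ of the tightened slip interval.

In the periodic case, we must close the path. Replace $\theta_n$ by $\theta_n+\xi_n\cdot e'(\theta_n)$, with $\xi_n\to0$ chosen so that the new velocity has mean zero. The inverse function theorem permits this because the relevant derivative converges to

$$
\int_{\mathbb T}v\,e'(\theta)e'(\theta)^\top dt .
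$$

This matrix is positive definite. Otherwise $e(\theta)=\pm e_0$ almost everywhere for some unit vector $e_0$. Continuity of $\psi$ and the bound on $\beta$ would force a constant sign, which is impossible for a closed path with $v>0$.

Define $p_n$ and $\psi_n$ by (11), with the original initial values. In the periodic case, choose $\psi_n(0)$ instead as a nearby fixed point of the return map of the heading equation. Such a point exists because the original multiplier is $\exp(-\int v\cos\beta/l_{\rm r}\,dt)<1$. In both cases, $p_n\to p$ and $\psi_n\to\psi$ uniformly, so the solution eventually has margin $(\epsilon+\epsilon')/2$.

Translations by at most $r=(\epsilon'-\epsilon)/4$ leave positive slack. A sufficiently small $C^2$ change of such a translate changes $v,\dot v,\theta$ arbitrarily little. By the same argument for the heading equation, it also changes $\psi$ and $\beta$ arbitrarily little. This proves (2). ∎

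### B. Proof of Proposition 4

We first treat two streams.

**Lemma 2.** *For every $\eta>0$, any two streams have $\eta$-perturbations with*

$$
\iint|\rho_1'+\rho_2'-\rho_1-\rho_2|<\eta,\qquad\iint\min\{\rho_1',\rho_2'\}<\eta .
$$

*Proof.* We make three arbitrarily small perturbations, keeping the same names after each. The first two change $\rho_1$ arbitrarily little in $L^1$. Fix a small $\kappa>0$.

*Part 1: Distinct velocities.* Add $e(t)=a\cos(2\pi t/T)+b\sin(2\pi t/T)$ to $X_1$, where $a,b\in\mathbb R^d$. For fixed $t$, the map $(a,b)\mapsto(e(t),\dot e(t))$ is a linear bijection. Equality of the two velocities at the point with label $y$ reads

$$
\dot e(t)=v_2(X_1(t,y)+e(t),t)-\partial_tX_1(t,y).
$$

This is a graph and has measure zero. By Fubini's theorem, there are arbitrarily small $a,b$ for which the velocities differ almost everywhere.

Now use the coordinates $(q,t)\mapsto(X_{2,t}^{-1}(q),t)$. All densities acquire the same Jacobian factor, so both integrals in the lemma are unchanged. This smooth change of coordinates also preserves uniform smallness in $\|\cdot\|_k$ on the bounded families of paths involved. We may therefore assume

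$$
X_2(t,y)=y,\qquad\partial_tX_1\ne0\quad\text{almost everywhere}.
$$

*Part 2: A common conserved coordinate.* Call a point of space-time *laminar* if, on some neighborhood of it, there is a smooth time-independent function $g(q)$ with

$$
\nabla g\ne0,\qquad v_1\cdot\nabla g=0 .
$$

Such a function is locally constant along both streams. Laminar points form an open set. We perturb $X=X_1$ so that they carry almost all of its mass.

Choose a compact set $E\subset\mathbb T\times\operatorname{supp}m_1$ on which $\partial_tX\ne0$ and whose complement has $m_1(y)\,dy\,dt$-measure at most $\kappa$. Fix a smooth cutoff $\zeta$, compactly supported in $(-\frac12,\frac12)^{1+d}$, that equals one on an open set of volume at least $1-\kappa$.

Divide $\mathbb T\times\mathbb R^d$ into cells $I\times Q$, where $I$ has length $\tau$ and $Q$ is a cube of side $\ell=\tau^{k+1}$. Consider a cell that meets $E$, with center $(t_0,y_0)$. Put

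$$
\gamma(t)=X(t,y_0),\qquad w=\dot\gamma(t_0),\qquad A=D_yX(t_0,y_0).
$$

For small $\tau$, the norm $\|w\|$ is bounded away from zero uniformly over these cells. Decompose

$$
A(y-y_0)=\alpha(y)w+b(y),\qquad b(y)\perp w,
$$

and define

$$
Y(t,y)=\gamma(t+\alpha(y))+b(y),\qquad
X'=X+\zeta\Big(\frac{t-t_0}\tau,\frac{y-y_0}\ell\Big)(Y-X).
$$

Since $\alpha=O(\ell)=o(\tau)$, we have $t+\alpha(y)\in I$ on the support of the cutoff. Leave all other cells unchanged.

By construction, $Y(t,y_0)=X(t,y_0)$ for all $t$, and $D_yY(t_0,y_0)=A$. Hence, on the support of the cutoff,

$$
D_y(Y-X)=O(\tau),\qquad Y-X=O(\tau\ell),\qquad\partial_t^j(Y-X)=O(\ell)\quad(j\le k).
$$

The constants are independent of the cell and of $\tau$. The product rule gives

$$
D_y(X'-X)=O(\tau),\qquad\partial_t^j(X'-X)=O(\ell\tau^{-j})=O(\tau)\quad(j\le k).
$$

Thus $X_t'\circ X_t^{-1}$ differs from the identity by a compactly supported map of $C^1$ norm $O(\tau)$. For small $\tau$, it is a diffeomorphism. Consequently $X'$ is an $O(\tau)$-perturbation, and its density converges to $\rho_1$ in $L^1$.

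Where the cutoff is locally one, $X'=Y$. The map $(\varsigma,b)\mapsto\gamma(\varsigma)+b$ on $I\times w^\perp$ is a local diffeomorphism, because $\dot\gamma(\varsigma)\cdot w>0$. Let $g$ be one coordinate of the $b$-component of its local inverse. **This is where $d\ge2$ is used.** Since $g(Y(t,y))$ is locally independent of $t$, these points are laminar.

The non-laminar points therefore carry $\rho_1$-mass at most $C_2\kappa$, where $C_2$ depends only on $m_1$ and $T$.

*Part 3: Lanes.* Put $\rho=\rho_1+\rho_2$. Consider the bounded open set of laminar points with $0<t<T$ at which both densities are positive. By Vitali's covering theorem, finitely many disjoint closed space-time balls inside it cover all but $\kappa$ of its $\rho$-mass. Choose each ball $B$ so small that:

- a conserved function $g$ is the first coordinate $z_1$ of a time-independent spatial chart $z$ near $B$;
- there are constants $\theta_1,\theta_2>0$ with $\theta_1+\theta_2=1$ and $|\rho_i-\theta_i\rho|\le\kappa\rho$ on $B$.

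Outside these balls, the integral of $\min\{\rho_1,\rho_2\}$ is at most $(C_2+1)\kappa$.

We treat each ball separately and express the densities in its chart. Put $\mu_B=\int_B\rho$. Choose a compact set $B'\subset\operatorname{int}B$ with $\int_{B\setminus B'}\rho\le\kappa\mu_B$. Choose a smooth cutoff $0\le\chi\le1$ that is supported in $\operatorname{int}B$ and equals one near $B'$.

Let $I_1=[0,\theta_1)+\mathbb Z$ and $I_2=[\theta_1,1)+\mathbb Z$. Choose smooth, positive, $1$-periodic functions $c_i$ of mean one with

$$
\int_0^1|\theta_ic_i-\mathbf 1_{I_i}|\le\kappa .
$$

Let $\Theta_i$ be the inverse of $x\mapsto\int_0^xc_i$. Then $\Theta_i(x)-x$ is periodic and $\Theta_i'$ is bounded away from zero. For $\delta>0$, define

$$
S_i(z,t)=\Big(z_1+\delta\,\chi(z,t)\big[\Theta_i(z_1/\delta)-z_1/\delta\big],\ z_2,\dots,z_d\Big).
$$

The $z_1$-derivative of the first component is $1-\chi+\chi\Theta_i'+O(\delta)$, which is positive for small $\delta$. Thus $S_i(\cdot,t)$ is a diffeomorphism that equals the identity outside $B$. Compose stream $i$ with it.

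Along the unperturbed paths of either stream, $z_1$ is locally constant in $B$. Time derivatives of the displacement therefore fall only on $\chi$. It follows that both perturbations have size $O(\delta)$ in $\|\cdot\|_k$.

Uniformly on $B'$, the new densities are

$$
\rho_i'(z,t)=\rho_i(z,t)\,c_i(z_1/\delta)+o(1).
$$

Moreover,

$$
|\rho_ic_i-\rho\mathbf 1_{I_i}|\le\kappa\rho c_i+\rho\,|\theta_ic_i-\mathbf 1_{I_i}| .
$$

By periodic averaging, the integral of the right side over $B'$ has limit at most $2\kappa\mu_B$. The mass of each stream in $B$ is conserved, so

$$
\int_{B\setminus B'}\rho_i'\longrightarrow\int_{B\setminus B'}\rho_i\le\kappa\mu_B .
$$

Together with $\int_{B\setminus B'}\rho\le\kappa\mu_B$, these estimates give

$$
\limsup_{\delta\to0}\int_B\big|\rho_i'-\rho\,\mathbf 1_{I_i}(z_1/\delta)\big|\le4\kappa\mu_B .
$$

The two comparison functions have sum $\rho$ and minimum zero. Summing over the balls bounds both integrals in the lemma by $\kappa$ times a constant depending only on $m_1,m_2,T$. Choose $\kappa$ sufficiently small. ∎

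*Proof of Proposition 4.* We first show that separation survives later perturbations. Suppose that $\iint\min\{\rho_i,\rho_j\}<\kappa$. Then some continuous function $0\le\chi\le1$ satisfies

$$
\iint\big(\chi\rho_i+(1-\chi)\rho_j\big)<\kappa .
$$

The left side always bounds the integral of the minimum. It is also continuous under uniform perturbations of the paths, since

$$
\iint\chi\rho_i=\int_{\mathbb T}\int\chi(X_i(t,y),t)\,m_i(y)\,dy\,dt .
$$

Hence the strict inequality persists under all sufficiently small perturbations.

Apply Lemma 2 once to each pair of streams. At each step, choose the tolerance small enough to preserve all earlier separations, and make the tolerances sum to at most $\kappa$. The final streams are $\kappa$-perturbations. Their total density has changed by at most $\kappa$ in $L^1$, and every pair has overlap below $\kappa$. Since

$$
0\le\sum_i\rho_i'-\max_i\rho_i'\le\sum_{i<j}\min\{\rho_i',\rho_j'\},
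$$

a sufficiently small $\kappa$ proves the proposition. ∎

### C. Proof of Proposition 5

Fix $\kappa>0$. By (4), there is a periodic point set $\Lambda\subset\mathbb R^d$ of unit density for which $\operatorname{dist}(\cdot,\Lambda)^2$ has mean at most $G_d+\kappa$. To obtain it, take a nearly optimal large set of distinct points in the open unit cube, repeat it periodically, and rescale. The set $\Lambda$ has positive separation.

*Part 1: Patterns.* Divide $\mathbb T$ into intervals $I$ of length $\tau$, and divide label space into cubes $Q$ of side $\ell=\tau^{2k+1}$. Keep the finitely many cubes with $m_Q:=\min_Qm>0$. The parameters $\kappa,\tau$ remain fixed while $M\to\infty$.

Let $(t_I,y_Q)$ be the center of $I\times Q$, and set

$$
A_{IQ}=D_yX(t_I,y_Q),\qquad\rho_{IQ}=m_Q/\det A_{IQ},
$$

$$
Y_{IQ}=\{y\in Q\ominus\mathbb B_h:\ (M\rho_{IQ})^{1/d}A_{IQ}\,y\in\Lambda\}.
$$

This set has $(1+o(1))Mm_Q|Q|$ points. They are $ch$-separated for some $c>0$ independent of $M$. Delete $o(M)$ points so that, for each $Q$, the cardinality is the same for all $I$.

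*Part 2: Trajectories.* For each $Q$, choose one of these sets as a base configuration $(\bar y_j)$. Enumerate each $Y_{IQ}$ as $(y_j^I)$ so as to minimize $\sum_j\|y_j^I-\bar y_j\|^2$. Comparing with the exchange of two indices gives

$$
(y_i^I-y_j^I)\cdot(\bar y_i-\bar y_j)\ge0 .
$$

Every convex combination of the two configurations is therefore $ch/\sqrt2$-separated.

Choose smooth cutoffs $0\le\omega_I\le1$, supported in the interior of $I$, that equal one except within $\tau^2$ of its ends and satisfy $\|\omega_I\|_k=O(\tau^{-2k})$. Define

$$
y_j(t)=\bar y_j+\sum_I\omega_I(t)(y_j^I-\bar y_j),\qquad p_j(t)=X(t,y_j(t)).
$$

Each agent returns to its own base label after every interval. In the periodic case, each path is consequently periodic.

We have $\|y_j-y_Q\|_k=O(\ell\tau^{-2k})=O(\tau)$, and hence $\|p_j-X(\cdot,y_Q)\|_k=O(\tau)$, uniformly in $M$. For small $\tau$, admissibility of the stream gives condition 1 of Definition 3.

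Labels stay in the convex sets $Q\ominus\mathbb B_h$, so labels from different cubes are also separated by a multiple of $h$. The maps $X_t$ are uniformly bi-Lipschitz on $\operatorname{supp}m$, which gives condition 2. The total number of agents is at most $M\int m+o(M)$.

*Part 3: Cost.* For $t\in I$ and $y,y'\in Q$,

$$
\|X(t,y)-X(t,y')\|\le(1+O(\tau))\,\|A_{IQ}(y-y')\| .
$$

Suppose that $\omega_I(t)=1$. The nearest label of the full periodic pattern, measured in the norm $\|A_{IQ}\cdot\|$, is within $O(h)$ of $y$. It belongs to an agent unless $y$ is within $O(h)$ of $\partial Q$ or of a deleted label. These exceptional $y$ have volume $o(1)$. For all other $y\in Q$,

$$
D_{P_M}(X(t,y),t)\le(1+O(\tau))\,\rho_{IQ}^{-s}\,\operatorname{dist}\big((M\rho_{IQ})^{1/d}A_{IQ}\,y,\Lambda\big)^2 .
$$

The last factor is bounded and converges weak-$*$ to its mean. Thus

$$
\limsup_M\iint\psi\min\{D_{P_M},L\}\le\iint\psi\,U_{\tau,\kappa}.
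$$

Here $U_{\tau,\kappa}=\min\{(1+O(\tau))(G_d+\kappa)\rho_{IQ}^{-s},L\}$ on the image of $\{\omega_I=1\}\times Q$, and $U_{\tau,\kappa}=L$ elsewhere.

As $\tau,\kappa\to0$, these functions remain bounded by $L$ and converge in measure to $\min\{G_d\rho^{-s},L\}$. Since $\psi$ is integrable, sufficiently small $\tau$ and $\kappa$ give the claim. ∎
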